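# Learning Preference Functions with Almost One Query per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference function on $n$ items is specified by $w$ rows of $n$ utilities and a modular term. Facility location functions are the basic example. Such a function has $O(nw)$ non-zero coefficients in a non-orthogonal Fourier basis, and existing sparse Fourier transforms learn it with $O(n^2w)$ queries. We show that the second factor $n$ is unnecessary. For almost all utilities, $O(nw\log^2(nw))$ queries suffice. For every facility location function, whatever its ties, $(nw)^{1+o(1)}$ queries suffice. These bounds nearly match a lower bound of $nw/2$. They follow from two new sparse Fourier transforms that exploit how the frequencies are ordered by inclusion. Both run in expected polynomial time and always return the exact spectrum.

## 1 Introduction

Many set functions used in machine learning are sums of maxima. A facility location function

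$$p(A)=\sum_{\ell=1}^L\max_{i\in A}r_{\ell i}$$

scores a set $A$ of items by letting each of $L$ customers pick a favorite from it. The preference functions of Djolonga, Tschiatschek, and Krause (2016) also have $K$ subtracted maxima and a modular term.

Wendler et al. (2021) showed that these functions have $k=O(nw)$ non-zero coefficients in a non-orthogonal Fourier basis, where $w=L+K$. Their algorithm SSFT computes the coefficients with $O(nk)$ queries. The factor $n$ is visible in their water network experiment, where the cost per coefficient grows from about 7 queries at $n=20$ to about 190 at $n=500$. Later work replaces $n$ by roughly the size of the largest frequency (Erginbas et al. 2026). This does not help here, because a single row can create frequencies of every size up to $n$.

The function, however, has only $O(nw)$ parameters. We ask whether it can be learned with about that many queries, and show that it can.

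**Contributions.** Our algorithms assume that Fourier coefficients do not cancel. This holds for all facility location functions and almost all preference functions.

1. If every frequency arises from a smaller one by adding a single item, the algorithm **Climb** computes the spectrum with $O(k\log^2(nk))$ expected queries, however large the frequencies are (Theorem 1).
2. If the frequencies can be covered by $w$ chains, the algorithm **Sweep** computes the spectrum with $(nw)^{1+o(1)}$ expected queries (Theorem 2). The chains are unknown, and their steps may have any size.
3. These algorithms give the following bounds (Theorems 3 and 4). They also yield a representation with the fewest possible rows.

| Class | Previous bound | This paper | Lower bound ($w\le 2^{\lfloor n/4\rfloor}$) |
|---|---|---|---|
| Almost all preference functions | $O(n^2w)$ | $O(nw\log^2(nw))$ | $nw/2$ |
| All facility location functions | $O(n^2w)$ | $(nw)^{1+o(1)}$ | $nw/2$ |

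The proofs are collected in the appendix.

## 2 Spectra of Preference Functions

**Set functions.** Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $B+x$ for $B\cup\{x\}$ and $B-x$ for $B\setminus\{x\}$. A query returns one value of a function $s:2^N\to\mathbb R$. Real arithmetic is exact and has unit cost.

**Fourier transform.** We use model 4 of Püschel and Wendler (2021). Its Fourier coefficients are the unique numbers $\widehat s(B)$ with

$$s(A)=\sum_{B\cap A=\emptyset}\widehat s(B),\qquad\text{equivalently}\qquad s(N\setminus C)=\sum_{B\subseteq C}\widehat s(B).\tag{1}$$

One query gives $\widehat s(\emptyset)=s(N)$. We call the members of

$$\mathcal B=\{B\ne\emptyset:\widehat s(B)\ne0\}$$

the *frequencies* of $s$, and assume $k=|\mathcal B|\ge1$. Our two algorithms use only the second identity in (1). They therefore also compute sparse Möbius transforms, which are model 3 up to signs.

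**Definition 1.** The function $s$ is *cancellation-free* if no non-empty subfamily of $\mathcal B$ has coefficient sum zero. It is a *staircase* if every $B\in\mathcal B$ has a *parent*, that is, a set $B-x\in\mathcal B\cup\{\emptyset\}$ with $x\in B$.

The *width* of a family of sets is the largest number of pairwise incomparable members. By the theorem of Dilworth (1950), it equals the least number of chains that partition the family. Such a partition can be found in polynomial time (Fulkerson 1956). If $\mathcal B$ has width at most $w$, then $k\le nw$.

**Preference functions.** After collecting its modular terms, a preference function takes the form

$$p(A)=\sum_{i\in A}v_i+\sum_{\ell=1}^L\max_{i\in A}r_{\ell i}-\sum_{\ell=1}^K\max_{i\in A}a_{\ell i},\tag{2}$$

with $v\in\mathbb R^n$, non-negative matrices $r,a$, and $\max\emptyset=0$. Facility location functions are the case $v=0$, $K=0$.

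Each row contributes one chain of frequencies. This is how Wendler et al. prove sparsity, and Dilworth's theorem provides a converse.

**Lemma 1.** *A set function $s$ has the form (2) if and only if $s(\emptyset)=0$ and, among its frequencies of size at least two, those with negative coefficients have width at most $L$ and those with positive coefficients have width at most $K$. A representation with the least $L$ and $K$ can be computed from the non-zero coefficients in polynomial time.*

**Example 1 (Running example).** Take the facility location function with rows $(4,3,2,1)$ and $(1,3,4,2)$. Writing sets as strings, its frequencies form the chains

$$1\subset12\subset123\subset1234,\qquad 3\subset23\subset234\subset1234.$$

The coefficient is $8$ at $\emptyset$, $-2$ at $1234$, and $-1$ at the other six sets. The function is a cancellation-free staircase whose frequencies have width two.

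## 3 Learning Set Functions with Nested Frequencies

**Problem 1.** Given query access to a cancellation-free $s$, compute $\mathcal B$ and its coefficients, using the inclusions among the frequencies to save queries.

Both algorithms *record* frequencies and their coefficients one at a time, after first recording $\emptyset$. A frequency that has not been recorded is *hidden*. A set is *occupied* if it contains a hidden frequency. By (1), one query evaluates

$$g(C)=s(N\setminus C)-\sum_{\text{recorded }B\subseteq C}\widehat s(B)=\sum_{\text{hidden }B\subseteq C}\widehat s(B).$$

Since $s$ is cancellation-free, $C$ is occupied exactly when $g(C)\ne0$. We use the following standard search.

**Lemma 2.** *Let $P,R$ be disjoint and let $P\cup R$ be occupied. There is a procedure $\mathrm{Shrink}(P,R)$ that returns an inclusion-minimal $X\subseteq R$ with $P\cup X$ occupied, using $O((|X|+1)\log n)$ queries. Every hidden frequency contained in $P\cup X$ contains $X$.*

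Thus it is cheap to find the few items that a frequency *adds* to a known set $P$. The difficulty is to find the items of $P$ that it *lacks*. Testing them one by one costs $|P|$ queries, which brings back the factor $n$. The two algorithms avoid these tests in different ways.

### 3.1 Sparse FT for Staircases

We restrict attention to subsets of $T\cup R$, where $T$ is a recorded set and $R$ is a random half of the other items. With high probability, every frequency in this region has only logarithmically many items outside $T$. If it is at least as large as $T$, it then also lacks only logarithmically many items of $T$. Its parent therefore leaves few possibilities for its intersection with $T$.

**Algorithm.** Each recorded set $S$ has a set $E(S)$ of explored items, which is initially empty. We call $S$ *active* while $E(S)\ne N$. For $Z\subseteq T$, put $\Gamma(Z)=\{Z\}\cup\{Z+y:y\in T\setminus Z\}$.

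```
Climb
1  record ∅ with coefficient s(N)
2  while some recorded set is active:
3      T ← a smallest active set
4      R ← a uniformly random subset of N \ T;   C ← T ∪ R
5      Q ← the union of Γ(S ∩ T) over all active S ⊆ C
6      while Q is not empty:
7          Z ← a smallest member of Q
8          if Z ∪ R is not occupied: delete Z from Q
9          else: B ← Z ∪ Shrink(Z, R)
10               record B with coefficient g(B);   Q ← Q ∪ Γ(Z)
11     for all active S ⊆ C:  E(S) ← E(S) ∪ C
```

Here "smallest" refers to cardinality. In Example 1, suppose that $123$, $234$ and $1234$ are hidden and that the active sets are $12$ and $23$. With $T=12$ and $R=34$, line 5 gives $Q=\{2,12\}$. Processing $2$ finds $234$, and processing $12$ finds $123$ and $1234$. The other subsets of $T$ are never tested.

**Theorem 1.** *If $s$ is a cancellation-free staircase, **Climb** returns its exact spectrum. It uses $O(k\log^2(nk))$ queries and $\mathrm{poly}(n,k)$ operations in expectation, and does not need to know $k$.*

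### 3.2 Sparse FT for Bounded Width

Ties within a row make its chain skip sizes, so the function need not be a staircase. Matrices with ties form a null set, but an important one. For instance, a weighted coverage function with $L$ universe elements is a facility location function in which each row has only one non-zero value.

**Solution.** We partition the search space into *cells* $[A,C]=\{B:A\subseteq B\subseteq C\}$. The items of $A$ are verified once for the whole cell. Suppose that $\pi$ chains meet a cell and that its frequencies have at most $h$ items outside $A$. We will spend roughly $\pi h$ queries on this cell. The aim is to reduce $h$ faster than the chains break into pieces.

Two steps alternate:

- **Split** groups the frequencies by their intersection with a random set. All frequencies in a group are then close to one reference frequency $T$.
- **Trim** branches on those items of $T$ that are rarely missing, which moves most of $T$ into $A$.

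In Trim, each frequency takes at most $D$ branches of the kind "this item is missing", where $D$ is a parameter. Branching in random order breaks a chain into only $O(\log n)$ pieces per such step, in expectation.

**Algorithm.** Let $w$ be an upper bound on the width of $\mathcal B$, and let $1\le D\le w$ be an integer. For a sufficiently large absolute constant $c$, put

$$\rho=2+\ln n,\qquad \gamma=2\rho^D,\qquad \theta=\frac1{8\gamma},\qquad \eta=\theta^2w^{-1/D},\qquad \lambda=c\ln(nw),$$

$$h_j=n\gamma^{-j},\qquad m_j=\eta h_{j+1}/2 .$$

Let $J$ be the least index with $h_J\le1$. For each $j<J$, draw $M_j\subseteq N$ by including every item independently with probability $\min(1,\lambda/m_j)$. Put $M_J=N$.

For a non-empty $U\subseteq N$ and independent uniform $y_1,\dots,y_i\in U$, let

$$q_i(C)=\Pr\big[\,C\setminus\{y_1,\dots,y_i\}\text{ is occupied}\,\big].$$

This quantity can only decrease as frequencies are recorded. The test $\mathrm{Thin}(C,U,0)$ accepts if $C$ is not occupied. For $i\ge1$, the test $\mathrm{Thin}(C,U,i)$ estimates $q_i(C)$ from $\lceil\lambda\theta^{-i}\rceil$ fresh samples and accepts if the estimate is at most $\theta^i/2$.

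**Sweep** records $\emptyset$ and calls $\mathrm{Split}(\emptyset,N,0)$.

```
Split(A, C, j)
1  P ← A ∪ (C \ M_j)
2  while C is occupied:
3      X ← Shrink(P, C \ P);   A' ← A ∪ X;   C' ← P ∪ X
4      if j = J: record C' with coefficient g(C')
5      else: U ← Shrink(A', C' \ A')
6            if |U| ≤ h_{j+1}/2: Split(A', C', j+1)
7            else: Trim(A', C', U, j, D)

Trim(A, C, U, j, e)
1  d ← the first i = 0, ..., e−1 for which Thin(C, U, i) accepts;
       d ← e if there is none
2  if d = 0: return
3  Y ← { y ∈ U ∩ (C \ A) : Thin(C − y, U, d−1) accepts }
4  list Y in uniformly random order as y_1, ..., y_t
5  for i = 1, ..., t: Trim(A ∪ {y_1, ..., y_{i−1}}, C − y_i, U, j, d−1)
6  Split(A ∪ Y, C, j+1)
```

**Complexity.** We restart a run that exceeds a fixed constant multiple of the bound in (3).

**Theorem 2.** *Let $s$ be cancellation-free and let $\mathcal B$ have width at most $w$. Then **Sweep** returns the exact spectrum in expected polynomial time per query, and its expected number of queries is*

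$$O\big(n\,w^{1+1/D}\rho^{5D+1}\log^2(nw)\big).\tag{3}$$

*For $D=\max\{1,\lceil\sqrt{\ln w/\ln\rho}\,\rceil\}$, this is*

$$O\big(nw\,\rho^8\,e^{7\sqrt{\ln w\,\ln\rho}}\big)=(nw)^{1+o(1)}.\tag{4}$$

In particular, $n^{1+o(1)}w$ queries suffice whenever $w$ is polynomial in $n$.

### 3.3 Learning Preference Functions

**Theorem 3.** *Let $p$ have the form (2), with $w=L+K\ge1$.*

1. *For all $(r,a)$ outside a Lebesgue null set, and all $v$, the function $p$ can be learned exactly with $O(nw\log^2(nw))$ expected queries. If $K=0$, it is enough that no row repeats a non-zero entry.*
2. *If $K=0$, then for all $r$ and $v$ the function $p$ can be learned exactly, given $w$, with the expected number of queries in (4). The same holds for any $K$ if no non-empty family of frequencies of size at least two has coefficient sum zero.*

*In both cases the expected running time is polynomial in $n$ and $w$, and the output includes a representation (2) with the least possible $L$ and $K$.*

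A standard dimension count shows that these bounds are nearly optimal. We assume that algorithms are measurable.

**Theorem 4.** *Let $1\le L\le2^{\lfloor n/4\rfloor}$. There is a non-empty open set of $L\times n$ matrices without ties that has the following property. For every randomized algorithm and almost every $r$ in this set, the probability that the algorithm identifies the facility location function of $r$ with fewer than $nL/2$ queries is zero.*

The proof shows more generally that $k$ queries are needed for any fixed family of $k$ frequencies. Hence Theorem 1 is optimal up to its logarithmic factors for every staircase support.

## 4 Related Work

**Fourier-sparse learning.** Chakrabarty and Huang (2012) recover coverage functions with $O(nk)$ queries. Wendler et al. (2021) extend this to signed spectra and apply it to preference functions. Kang et al. (2024) give non-adaptive algorithms for random supports.

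Erginbas et al. (2026) use $O(kd\log(n/d))$ queries when all frequencies have size at most $d$, and prove a lower bound of $\Omega(kd\log(n/d)/\log k)$ for general supports. Cancellation-freeness is essentially their assumption. We also follow them in subtracting recorded coefficients and searching the remainder by group testing. Searches like the one in Lemma 2 are common in hidden graph learning (Angluin and Chen 2008). To our knowledge, all earlier bounds for exactly learning (2) from value queries are at least quadratic in $n$ for general $w$.

**Nested structure.** The term "staircase" comes from Abbe et al. (2021). They define it in the Walsh–Hadamard basis and prove that certain neural networks learn such functions from random examples in polynomial time. Pegolotti, Seifert, and Püschel (2022) use chain decompositions to reduce the arithmetic cost of the Möbius transform on a known poset. Daskalakis et al. (2011) sort posets of bounded width by comparing known elements. In our setting the elements of the poset must themselves be discovered. The branching in Trim is similar in spirit to the decision trees with few zero answers of Knop et al. (2021).

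**Other query models.** Chierichetti, Kumar, and Tomkins (2018) approximate a mixture of $L$ rankings with $O(nL)$ queries. Their oracle returns the choice probability of every item in the queried set, whereas ours returns a single number.

## 5 Conclusion

For cancellation-free set functions, $(nw)^{1+o(1)}$ queries suffice whenever the Fourier support has width $w$. As a result, all facility location functions and almost all preference functions can be learned with nearly as few queries as they have parameters. Our results concern exact queries, and we report no experiments. The logarithmic factors of **Sweep** are too large for practical use. We do not know whether its overhead can be made polylogarithmic, like that of **Climb**.

# Appendix

## A Chains and Search

*Proof of Lemma 1.* Sort a row as $r_{i_1}\ge\dots\ge r_{i_n}$. Put $B_t=\{i_1,\dots,i_t\}$ and define the *gaps* $\Delta_t=r_{i_t}-r_{i_{t+1}}$, where $r_{i_{n+1}}=0$. Then

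$$\max_{i\in A}r_i=\sum_{t=1}^n\Delta_t\,\mathbf 1[A\cap B_t\ne\emptyset]=r_{i_1}-\sum_{t=1}^n\Delta_t\,\mathbf 1[A\cap B_t=\emptyset].\tag{5}$$

So a row of $r$ contributes $-\Delta_t\le0$ to the coefficient at $B_t$, and a row of $a$ contributes with the opposite sign. The modular term contributes $-v_i$ at $\{i\}$ and nothing at larger sets. This proves that the conditions are necessary.

Conversely, partition the frequencies of size at least two with negative coefficients into the least number of chains. For each chain $\mathcal C$, define a row by $r_i=\sum_{B\in\mathcal C:\,i\in B}|\widehat s(B)|$. Since $\mathcal C$ is nested,

$$\max_{i\in A}r_i=\sum_{B\in\mathcal C}|\widehat s(B)|\,\mathbf 1[A\cap B\ne\emptyset].$$

Construct the rows of $a$ from the positive coefficients in the same way, and add zero rows if more rows are allowed. The part of $s$ that these rows do not account for has only singleton frequencies and vanishes at $\emptyset$. It is therefore modular. ∎

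*Proof of Lemma 2.* Order $R$ and start with $X=\emptyset$. By binary search, find the shortest prefix $R'$ of $R$ for which $P\cup X\cup R'$ is occupied. If $R'$ is empty, stop. Otherwise move its last item $x$ into $X$, replace $R$ by $R'-x$, and repeat. This takes $|X|+1$ searches.

Every item chosen after $x$ lies in $R'-x$. So deleting $x$ from the final $P\cup X$ gives a subset of an unoccupied set. This proves minimality, and it shows that no hidden frequency in $P\cup X$ lacks $x$. ∎

## B Climb: Support Discovery and Complexity

We prove Theorem 1. A *round* is one iteration of the outer loop. By following parents downward, we obtain:

> (∗) Every hidden frequency contains a hidden frequency that has a recorded parent.

**Correctness.** We show by induction that all recorded data are correct and that two invariants hold.

- (I1) If $S$ is recorded and $x\in E(S)$, then $S+x$ is not hidden.
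- (I2) During lines 6–10, every hidden $B\subseteq C$ with a recorded parent satisfies $B\cap T\in Q$.

Suppose that (I1) holds at the start of a round. If a hidden $B\subseteq C$ has a recorded parent $S=B-x$, then $x\notin E(S)$, so $S$ is active. Also $B\cap T\in\Gamma(S\cap T)$. Hence line 5 establishes (I2). Line 8 preserves it, because a hidden $B\subseteq C$ with $B\cap T=Z$ would occupy $Z\cup R$.

Now consider line 9, and let $B'\subseteq Z\cup R$ be hidden. By (∗) and (I2), there is a $B_0\subseteq B'$ with $B_0\cap T\in Q$. Since $B_0\cap T\subseteq Z$ and $Z$ is a smallest member of $Q$, we have $B_0\cap T=Z$. Thus $Z\subseteq B'$. Together with Lemma 2, this shows that the set $B$ of line 9 is hidden and contains no other hidden frequency. So $g(B)=\widehat s(B)$. Adding $\Gamma(Z)$ to $Q$ preserves (I2) for the frequencies whose parent is $B$.

When $Q$ is empty, (∗) and (I2) show that $C$ is not occupied. Hence line 11 preserves (I1). When no set is active, (∗) and (I1) show that nothing is hidden.

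**Number of rounds.** Fix $0<\delta\le1/2$ and put

$$\nu=\lceil\log_2(2n(k+1)/\delta)\rceil,\qquad \mu=\lceil\log_2(2\nu(k+1)^2/\delta)\rceil .$$

Say that $S$ *takes part* in a round if it is active and contained in $C$ at line 5. Condition on the earlier rounds and on $S$ taking part. Then any fixed item $x$ lies in $C$ with probability at least $1/2$. Hence the probability that $S$ takes part $\nu$ times, with $x\notin C$ on each of the first $\nu$ occasions, is at most $2^{-\nu}$.

Take a union bound over $S$ and $x$. With probability at least $1-\delta/2$, every set takes part at most $\nu$ times. Since $T$ always takes part, there are then at most $\nu(k+1)$ rounds.

**Cost of the rounds.** A fixed frequency $B$ is contained in $C$ with probability $2^{-|B\setminus T|}$. So with probability at least $1-\delta/2$, every frequency $B\subseteq C$ has $|B\setminus T|\le\mu$ in each of the first $\nu(k+1)$ rounds. Assume that both events occur.

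A set $S$ that takes part has $|S|\ge|T|$, by the choice of $T$. The same holds for a set recorded during the round: by (∗) and (I1), it contains a set that was active at the start of the round. In both cases

$$|T\setminus S|\le|S\setminus T|\le\mu,\qquad\text{so}\qquad|\Gamma(S\cap T)|\le\mu+1 .$$

The whole run therefore makes at most $(\mu+1)(\nu(k+1)+k)$ insertions into $Q$. Each query in line 8 is followed by a deletion or a recording. Each of the $k$ recordings costs $O(\mu\log n)$ queries by Lemma 2.

Thus, for every $\delta$, the run uses $O(k\log^2(nk/\delta))$ queries with probability at least $1-\delta$. Integrating this tail bound gives the stated expectation. The work per query is polynomial in $n$ and $k$. ∎

## C Sweep: Support Discovery

The *cell* of a call to Split or Trim is $[A,C]$, and its *level* is $j$. A cell is *ready* if the hidden frequencies contained in $C$ are exactly the members of $\mathcal B\cap[A,C]$. The initial cell $[\emptyset,N]$ is ready.

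**Lemma 3.** *For all outcomes of the random choices, every call of a run is made on a ready cell. It records exactly the frequencies in that cell, with their correct coefficients. Its direct subcalls have pairwise disjoint cells contained in its own.*

*Proof.* Each subcall increases $j$, passes from Split to Trim at the same level, or decreases $e$. So the recursion has bounded depth, and we may assume that subcalls on ready cells behave as claimed.

Consider an iteration of Split. Every hidden frequency contained in $C'$ contains $A$ by readiness, and contains $X$ by Lemma 2. It therefore lies in

$$[A',C']=\{B\in[A,C]:B\setminus P=X\}.$$

These cells are disjoint for different $X$. No $X$ occurs twice, because its cell contains a hidden frequency when it is selected and none after it is processed. Hence nothing in $[A',C']$ has been recorded yet, and this cell is ready. If $j=J$, then $A'=C'$, so line 4 is correct. Every iteration records a frequency, and the loop ends exactly when $C$ is not occupied.

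In Trim, the case $d=0$ occurs only after the exact test $\mathrm{Thin}(C,U,0)$ has accepted. That test was made in this call or, if $e=0$, in its caller. The cell then contains no frequency.

If $d\ge1$, lines 5 and 6 partition $[A,C]$ according to the first $y_i$ that a set lacks, with a last cell for the sets that contain $Y$. When a subcell is entered, all frequencies in the earlier subcells have been recorded, and no others in $[A,C]$ have. So it is ready. ∎

## D Sweep: Complexity

Fix a partition of $\mathcal B$ into at most $w$ chains. The *load* of a cell, or of a call, is the number of chains that meet the cell.

A test $\mathrm{Thin}(C,U,i)$ *errs* if it accepts although $q_i(C)\ge\theta^i$, or rejects although $q_i(C)\le\theta^i/4$. Let $\mathcal G$ be the event that both of the following hold:

- No test errs.
- For every $j<J$, any two frequencies that agree on $M_j$ differ in at most $m_j$ items.

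A test with $i=0$ never errs. By the Chernoff bounds, any other test errs with conditional probability at most $e^{-\lambda/12}$. Such tests occur only in Trim calls of positive load. By Lemma 3 there are at most $J(D+1)k$ of these calls, and each makes at most $D+n$ tests. The second condition fails with probability at most $Jk^2e^{-\lambda}$. Since $k\le nw$, $D\le w$ and $J\le\lceil\log_2n\rceil$, a sufficiently large $c$ gives $\Pr[\mathcal G]\ge0.95$.

**Lemma 4.** *On $\mathcal G$, the following hold.*

1. *In every call $\mathrm{Split}(A,C,j)$, all frequencies $B$ in the cell have $|B\setminus A|\le h_j$.*
2. *On entry to a call $\mathrm{Trim}(A,C,U,j,e)$ of load $\pi$, we have $|U|\le h_j$, $q_e(C)<\theta^e$, and $q_i(C)\le\pi\eta^i$ for all $i\ge0$.*

*Proof.* Statement 1 holds at level $0$. Assume it for a Split call at level $j<J$, and consider one iteration. By Lemmas 2 and 3, the set $T=A'\cup U$ is a frequency in the cell. Hence $|U|\le h_j$. Every frequency $B\in[A',C']$ agrees with $T$ on $M_j$, so

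$$|B\mathbin{\triangle}T|\le m_j\le h_{j+1}/2.\tag{6}$$

If $|U|\le h_{j+1}/2$, then $|B\setminus A'|\le|U|+m_j\le h_{j+1}$. This is statement 1 for the call in line 6 of Split.

Otherwise (6) gives $|U\setminus B|\le m_j\le\eta|U|$. Consider any Trim call at level $j$ arising from this iteration, and now let $[A,C]$ denote its cell. The set $C\setminus\{y_1,\dots,y_i\}$ is occupied only if, for one of the $\pi$ chains, its least member in the cell avoids $y_1,\dots,y_i$. Hence $q_i(C)\le\pi\eta^i$.

For the outermost Trim call, this gives $q_D(C)\le w\eta^D=\theta^{2D}<\theta^D$. For the other calls, $q_e(C)<\theta^e$ holds because the caller's test accepted and $q_e$ can only decrease. This proves statement 2.

It follows that $q_d(C)<\theta^d$ after line 1 of Trim. Suppose that $d\ge1$. Then

$$q_d(C)=\frac1{|U|}\sum_{y\in U}q_{d-1}(C-y).$$

Every $y$ rejected in line 3 has $q_{d-1}(C-y)>\theta^{d-1}/4$. So the number of rejected items is at most

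$$4\theta|U|\le4\theta h_j=h_{j+1}/2 .$$

Let $B$ be a frequency in $[A\cup Y,C]$. Since $A\supseteq T\setminus U$, each item of $B\setminus(A\cup Y)$ is either rejected or outside $T$. By (6), there are at most $h_{j+1}$ such items. This is statement 1 for the call in line 6 of Trim. ∎

The tests become expensive when $d$ is large. The next lemma shows that this happens only in cells of large load.

**Lemma 5.** *On $\mathcal G$, not counting subcalls, an iteration of Split at level $j$ makes $O((h_j+1)\log n)$ queries. A Trim call at level $j$ with load $\pi\ge1$ makes $O(\lambda\gamma h_j\pi)$ queries.*

*Proof.* In Split, both $X$ and $U$ are contained in $B\setminus A$ for some frequency $B$ in the cell. The first claim follows from Lemmas 2 and 4.

In Trim, $\pi\ge1$ forces $d\ge1$, and the test $\mathrm{Thin}(C,U,d-1)$ has rejected. By Lemma 4 and $\eta\le\theta^2$,

$$\theta^{d-1}/4<q_{d-1}(C)\le\pi\theta^{2(d-1)},\qquad\text{so}\qquad\theta^{-(d-1)}<4\pi .$$

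Line 1 makes $O(\lambda\theta^{-d})=O(\lambda\gamma\pi)$ queries. Line 3 makes $O(|U|\lambda\theta^{-(d-1)})=O(\lambda h_j\pi)$ queries. Since $j<J$, we have $h_j>1$, and the claim follows. ∎

We now bound the loads, without conditioning on $\mathcal G$. Define the following totals at level $j$:

- $W_j$ is the total load of the Split calls.
- $V_j$ is the total load of the cells $[A',C']$ that these calls form.
- $H_j$ is the total load of the Trim calls.

**Lemma 6.** *For $j<J$,*

$$V_j\le W_j+w|M_j|,\qquad \mathbb E\,W_{j+1}\le\tfrac\gamma2\,\mathbb E\,V_j,\qquad \mathbb E\,H_j\le\tfrac\gamma2\,\mathbb E\,V_j .$$

*Proof.* The cells of the Split calls at level $j$ are disjoint, and each meets a chain in consecutive members. Split subdivides these intervals according to $B\cap M_j$. Along a chain, $B\cap M_j$ changes at most $|M_j|$ times. This proves the first inequality.

Next consider a Trim call of load $\pi$ that reaches line 4, and condition on everything before that line. Fix a chain that meets the cell. For its members $B$, the sets $Y\setminus B$ are nested. So we can number $Y$ as $z_1,\dots,z_t$ in such a way that each $Y\setminus B$ is an initial segment.

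If $Y\setminus B$ is empty, then $B$ goes to the last subcell. Otherwise it goes to the subcell of the earliest item of $Y\setminus B$ in the random order. The chain can therefore meet the subcell of $z_i$ only if $z_i$ is the earliest of $z_1,\dots,z_i$, which has probability $1/i$. Thus the chain meets at most $1+\sum_{i\le n}1/i\le\rho$ subcells in expectation. The direct subcalls have expected total load at most $\rho\pi$.

Start with the cells $[A',C']$ of level $j$. In one step, replace every cell of a level-$j$ Trim call by the cells of its direct subcalls, and keep the cells of Split calls. After $i$ steps, the expected total load is at most $\rho^i\,\mathbb E\,V_j$. After $D$ steps, every remaining Trim call has $e=0$, so it has load zero and no subcalls. Therefore

$$\mathbb E\,W_{j+1}\le\rho^D\,\mathbb E\,V_j,\qquad \mathbb E\,H_j\le\sum_{i<D}\rho^i\,\mathbb E\,V_j\le\rho^D\,\mathbb E\,V_j .$$

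Since $\rho^D=\gamma/2$, the lemma follows. ∎

*Proof of Theorem 2.* Correctness is Lemma 3. For $j<J$, put $\Phi_j=h_j\,\mathbb E\,V_j$. We have

$$h_j\,w\,\mathbb E|M_j|\le\frac{h_jwn\lambda}{m_j}=\frac{2\gamma\lambda nw}{\eta}=128\,\lambda\gamma^3nw^{1+1/D}=:b .$$

Since $W_0\le w$, Lemma 6 gives $\Phi_0\le nw+b\le2b$. Since $h_{j+1}=h_j/\gamma$, it also gives $\Phi_{j+1}\le\Phi_j/2+b$ whenever $j+1<J$. Hence $\Phi_j\le2b$ for all $j<J$.

Two kinds of queries are not covered by Lemma 5: the final loop test of a Split call, and the at most one query of a Trim call of load zero. Charge each to its caller, apart from the final test of the initial call. An iteration of Split has at most one subcall, and a Trim call has at most $|U|+1\le2h_j$. So the bounds of Lemma 5 absorb these charges.

There are at most $V_j$ iterations of Split at level $j<J$, and $k$ at level $J$. On $\mathcal G$, the number of queries is therefore at most a constant times

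$$k\log n+\sum_{j<J}h_j\big(V_j\log n+\lambda\gamma H_j\big).$$

By Lemma 6 and $\Phi_j\le 2b$, this random variable has expectation

$$O(J\lambda\gamma^2b)=O\big(J\lambda^2\gamma^5nw^{1+1/D}\big),$$

which is bounded by (3). By Markov's inequality and $\Pr[\mathcal G]\ge0.95$, a run finishes within a constant multiple of (3) with probability at least $0.9$. Restarting longer runs gives the same bound in expectation. The work per query is polynomial in $n$ and $w$.

Finally, put $\sigma=\sqrt{\ln w\ln\rho}$. The stated choice of $D$ gives

$$w^{1/D}\le e^\sigma,\qquad \rho^{5D+1}\le\rho^6e^{5\sigma},\qquad \ln^2(nw)\le\rho^2(1+\ln w)^2=O(\rho^2e^\sigma).$$

This proves (4). ∎

## E Preference Functions: Upper and Lower Bounds

*Proof of Theorem 3.* By (1), $\widehat p(\{x\})=p(N-x)-p(N)$. So $n+1$ queries reveal all singleton coefficients. By adding a known modular function, we can give them any values we choose, without changing the coefficients at larger sets.

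For part 1, set all singleton coefficients to $-1$. Suppose first that $K=0$ and that no row repeats a non-zero entry. In (5), the gap $\Delta_t$ is then positive exactly when $t$ is at most the number of non-zero entries of the row. All contributions at non-empty sets have the same sign. So the modified function is a cancellation-free staircase.

For general $K$, discard the null set of matrices that have a zero or a tie within a row. The remaining matrices form finitely many open cones, one for each choice of orders of the rows. On each cone the gaps are linear coordinates. The coefficient at a set of size at least two on one of the chains is a signed sum of gaps, and different sets involve different gaps.

Hence any non-empty sum of these coefficients and the singleton coefficients is either a negative integer or a non-constant affine function of the gaps. Outside finitely many hyperplanes, none of these sums vanishes. In particular, every set on every chain is a frequency. So the modified function is again a cancellation-free staircase. In both cases $k\le n+nw$, and Theorem 1 applies.

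For part 2, set all singleton coefficients to zero. By (5), the remaining frequencies lie on $w$ chains. If $K=0$, their coefficients are all negative, so they cannot cancel. Theorem 2 applies.

In both parts, we subtract the added modular function and apply Lemma 1 to obtain the representation. ∎

*Proof of Theorem 4.* First fix any family $\mathcal B$ of $k$ non-empty sets. Parametrize the functions with $s(\emptyset)=0$ and frequencies in $\mathcal B$ by their coefficient vectors in $\mathbb R^k$.

Consider a deterministic algorithm and a fixed list of fewer than $k$ queries. The answers to this list are a linear function of the coefficient vector, and this function has a non-zero kernel vector $z$. On a line parallel to $z$, all inputs on which the algorithm asks exactly this list produce the same output. That output is correct for at most one of them. By Fubini's theorem, the inputs on which the algorithm asks this list and succeeds form a null set.

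There are finitely many lists. So the algorithm succeeds with fewer than $k$ queries only on a null set. Applying Fubini's theorem to the random seed shows that a randomized algorithm does so with probability zero on almost every input.

Now let $t=\lfloor n/4\rfloor$. Since $\binom{2t}{t}\ge2^t\ge L$, there are distinct $t$-element subsets $S_1,\dots,S_L$ of $\{1,\dots,2t\}$. For row $\ell$, fix an order of the items that lists $S_\ell$ first, then $2t+1,\dots,n$, and then the rest. Let $\Omega$ be the open cone of positive matrices whose rows strictly decrease in these orders.

By (5), the frequencies of every $r\in\Omega$ are exactly the non-empty prefixes of these orders. The prefixes of row $\ell$ with lengths $t+1,\dots,n-t$ meet $\{1,\dots,2t\}$ in $S_\ell$. They are therefore distinct across rows, and $k\ge L(n-2t)\ge nL/2$.

On $\Omega$, the map from $r$ to its coefficient vector is linear. It has rank $k$, because different frequencies involve different gaps. Preimages of null sets under this map are null, and the theorem follows. ∎
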